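# Byzantine-Resilient Distributed Hypothesis Testing With Planned Paths: Learning a Map in Order-Optimal Time Against a Static Bad Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how N mobile agents should move in order to identify an unknown labeling of a connected graph with M cells and diameter D. The agents have noisy sensors and communicate only when they meet. Each can distinguish the labels of a cell by observing it. Up to f agents are Byzantine. They are chosen before the team tosses its coins, and they may form a large majority.

Suppose that a constant fraction of the team is good, that messages identify their senders, and that the team can draw a coordinator by public lot. We give a plan under which every good agent learns the labeling in expected time O(M log M/N + D). When all binary labelings are possible and observations are flipped with constant probability, a fault-free team under central control needs the same order of time, on every graph.

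A second plan needs neither identities nor a public lot. It tolerates any f < N and takes time M/(N−f) + ND/(N−f), up to polylogarithmic factors. For any hypothesis set Θ of labelings, it also gives a plan within a factor (N/(N−f)) log|Θ| of the best fault-free plan for that set, again up to polylogarithmic factors. Lower bounds show that the first guarantee fails if the plan is deterministic, if the paths are fixed in advance, or if messages are anonymous.

## I. Introduction

Consider a team of aerial vehicles that must determine the status of every cell of a gridworld. A vehicle senses only the cell below it, its sensor is noisy, and its radio has a short range. Some vehicles have been compromised. These bad agents go where they like and report what they like. Each good agent must nevertheless identify the true map, which is one of exponentially many hypotheses.

Wu, Carr, Bharadwaj, Xu and Topcu [1] studied belief updates for mobile agents that follow given paths. Their convergence condition asks each good agent either to separate two hypotheses itself or to hear repeatedly from 2f+1 agents that can. They left open how the team should plan its paths.

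Planning to meet that condition is expensive. If two maps may differ in any single cell, then each cell needs 2f+1 visitors or a visit from every good agent. When f is proportional to N, the team then covers the map only a constant factor faster than one agent.

This paper shows that the loss can be avoided by paths that are random and respond to disagreements. With sender identities and a public lot, a team in which 99% of the agents are bad learns the map within a constant factor of the time that a fault-free team needs.

The difficulty is travel. When most agents are bad, a vote cannot settle a disagreement. Someone has to go and look, and each such trip can cost D steps. An optimal plan can afford only a constant number of long trips, while the bad agents can start a disagreement in every region at once.

Our main algorithm does not settle the disagreements one at a time. It guesses the outcome of most of them by list decoding, and keeps only the agents whose earlier reports agree with the guess. This smaller group has a better proportion of good agents, and it is still large enough to resurvey the disputed regions. After a constant number of repetitions, too few bad agents remain to start a disagreement.

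**Related work.** Resilient hypothesis testing has mostly been studied for given sensors and networks [1]–[4]. Searching with lying robots has been studied for a single target on a line [5].

The closest work is on the download problem of Augustine et al. [6], [7]. There, peers on a complete network learn an M-bit array from noiseless queries, without travel. For any constant fraction of good peers, [7] gives:

- a two-round protocol with an additive term of about √M queries;
- an O(log M)-round protocol with nearly optimal expected query cost;
- an O(log² M)-round protocol with nearly optimal worst-case query cost, provided that bad peers cannot send different messages to different peers.

Those three protocols also allow the bad set to change between rounds. In our setting a round can cost D steps, so they do not give the optimal time. From [7] we take the ideas of keeping only frequently reported strings, querying a position where two strings differ, and working on growing intervals.

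List decoding with a few trusted labels recovers all but a small fraction of the unknown labels [8], [9]. We use the spectral filter of [10] for this step. Trusted labels are used to prune a crowd of workers in [11], [12]. Our pruning uses decoded labels in place of trusted ones, which gives exact recovery after a constant number of stages.

This paper has three contributions. First, we determine the optimal time to learn a binary map on every connected graph, up to a constant factor, under the assumptions above (Theorems 2 and 4). Second, without identities or shared randomness, we give a plan for every f < N and extend it to arbitrary sets of labelings (Theorems 1 and 3). Third, we show that randomness, responsive paths and identities are each needed for the first result (Theorem 5).

## II. Preliminaries and Modeling Framework

Agents 1, …, N move on a connected undirected graph with cell set Q, M = |Q| ≥ 2 cells and diameter D. They start at a common *base* and share a clock. In one step, an agent stays or moves to an adjacent cell and observes that cell. It may then send one message, of any length, to the agents in that cell, itself included. The agents know the graph, the hypothesis set, their likelihood functions, N and f.

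### A. Hypotheses and Observations

A hypothesis is a labeling θ: Q → Y, where |Y| ≤ b. The true hypothesis θ\* belongs to a set Θ ⊆ Y^Q. An observation by agent i at cell q has distribution l_i(·|θ\*(q), q) and is independent of the past.

**Assumption 1.** For every i and q, any two labels that can occur at q give distributions at total variation distance at least Δ > 0.

We treat b and Δ as constants. By pairwise tests and Hoeffding's inequality, O(log(1/η)) observations determine the label of a cell with error probability at most η ≤ 1/2. We call this an *η-reading*.

**Lemma 1.** For every integer a ≥ 1, Q can be partitioned into a *blocks*, some possibly empty, with the following property. An agent can leave the base, take an η-reading of every cell of a block, and return in O(D + ⌈M/a⌉ log(1/η)) steps.

*Proof.* A depth-first walk around a spanning tree has fewer than 2M positions. Cut it into a segments of at most ⌈2M/a⌉ positions. Assign each cell to the first segment that contains it. ∎

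### B. Bad Agents

At most f < N agents are bad. Put

$$h=N-f,\qquad \kappa=N/h .$$

The true hypothesis and the bad set are fixed before any coin is tossed. The bad agents know θ\*, the plan, and all coins, observations and messages up to and including the current step. They do not know future coins or observations. They may move at any speed and send different messages to different agents. Each can deliver at most one message to a given agent in a step. They cannot alter a good agent's observations or block its messages.

Messages are *anonymous* if an agent receives only their multiset. They are *authenticated* if it also learns the sender of each. A *public lot* is a uniformly random agent index, revealed to everyone at the base at a scheduled time.

### C. Objective

A *plan* specifies each good agent's moves, messages and estimate of θ\* as functions of its history and its coins. The *learning time* τ_i is the first time from which the estimate of agent i equals θ\* forever. In the terms of [1], the actual belief is the point mass at the estimate.

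A plan *succeeds by time T* if each good agent's estimate at time T is correct with probability at least 2/3, for every θ\* and every adversary. By Markov's inequality, a plan with E τ_i ≤ T/3 for all good i succeeds by time T.

## III. Planning With Synchronous Counts

Our first algorithm, like the synchronous rule of [1], uses only the messages received at a single instant.

Fix δ ∈ (0, 1/2]. Let Λ = log(MN/δ), and let c be a large constant. Let a be the largest power of two not exceeding min{M, h/(cΛ)}, with a = 1 if there is none. Arrange the a blocks of Lemma 1 as the leaves of a complete binary tree of height H = log₂ a. A node counts as its own ancestor. Set

$$n_k=2^k\,\frac{h}{2a},\qquad L=\lceil 16\kappa(H+1)^2\rceil .$$

A *claim* is a node v together with a labeling of the cells below v. It is *true* if that labeling agrees with θ\*. All readings in this section have error probability e^{−cΛ}.

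A *task* is a node u together with at most L claims in its subtree. To *execute* it, an agent repeats the following while two remaining claims disagree at some cell: visit that cell, read it, and discard the claims that the reading contradicts. The result is the claim at u that takes its labels from the survivors, with arbitrary labels on uncovered cells.

Each visit discards a claim, so there are at most L visits. If the readings are correct, then true claims survive and the survivors are mutually consistent. The result is therefore correct on every cell covered by a true claim of the task.

**Algorithm 1.** Each agent reads a uniformly random block and holds the resulting claim. If a = 1, it outputs that claim. Otherwise, for k = 0, 1, …, it does the following.

1. At the base, send the claim. List the distinct claims received at least n_k times.
2. Call a node *light* if its subtree contains at most L listed claims, and *heavy* otherwise.
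3. For each maximal light node u, form the task consisting of u and all listed claims in its subtree.
4. For each heavy node v, split the listed claims at v itself into the fewest groups of size at most L. Form one task at v for each group.
5. Execute a uniformly random task and hold the result. If N/n_k ≤ L, output it and stop.

Each round has a fixed length, sufficient for L visits and the return to the base. Step 4 handles regions that the bad agents flood with claims. Such a region yields more tasks, so it attracts more good agents.

Let I_k be the statement that every leaf has an ancestor whose true claim is held by at least n_k good agents at the start of round k.

**Lemma 2.** Suppose I_k holds, and fix a good agent.

(i) For every leaf x, one of the agent's tasks, executed with correct readings, returns a true claim at an ancestor of x.

(ii) If N/n_k > L, the agent has at most 4(H+1)N/(n_k L) tasks.

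*Proof.* Let P be the set of maximal nodes whose true claim is held by at least n_k good agents. Each leaf lies below exactly one node of P. The true claims at these nodes are all listed.

Let v ∈ P be the ancestor of x. If v is heavy, take the group that contains its true claim. If v is light, let u be its maximal light ancestor. No node of P lies strictly above u, because v is maximal. Hence the nodes of P in the subtree of u cover all cells below u, and the task at u returns a true claim. This proves (i).

At most K = N/n_k claims are listed. If the root is light, there is one task and (ii) holds. Otherwise, each level has at most K/L heavy nodes, so there are at most (H+1)K/L in all. Every maximal light node is a child of a heavy node, so step 3 forms at most 2(H+1)K/L tasks. Step 4 forms at most K/L + (H+1)K/L. ∎

**Theorem 1.** Under Assumption 1, let f < N be arbitrary and let messages be anonymous. With probability at least 1−δ, Algorithm 1 makes all good agents output θ\* by time

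$$O\!\left(\frac{M\Lambda^2}{h}+\kappa(D+\Lambda)\log^3 M\right)=O\!\left(\Big(\frac Mh+\kappa D\Big)\Lambda^4\right).$$

*Proof.* Since N/n_H = 2κ ≤ L, there are at most H+1 rounds. The number of readings is polynomial in MN, so they are all correct with probability at least 1−δ/2. This settles the case a = 1. Otherwise n_0 ≥ cΛ/2.

The expected number of good agents that initially choose a given block is at least 2n_0. By the Chernoff bound, fewer than n_0 choose it with probability at most e^{−n_0/4}. This gives I_0.

Suppose I_k holds and N/n_k > L. Fix a leaf x and condition on the messages of round k. The good agents choose their tasks independently. By Lemma 2, the expected number that choose a task as in part (i) is at least

$$h\cdot\frac{n_kL}{4(H+1)N}\ \ge\ 4(H+1)n_k .$$

At least 2(H+1)n_k do so, except with probability e^{−n_0/2}. The leaf has H+1 ancestors, so at least 2n_k = n_{k+1} of these agents hold the true claim at the same ancestor. This gives I_{k+1}. A union bound over leaves and rounds costs at most δ/2.

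In the last round at most L claims are listed, so the root is light. By Lemma 2(i), the single task returns θ\*.

The initial reading takes O(D + Λ + MΛ²/h) steps. Each round takes O(L(D+Λ)) steps. ∎

**Remark 1.** The proof uses only that there are h good agents and that at most f bad messages reach an agent in one step. It therefore also applies under the instantaneous fault bound of [1], with any total number of bad agents.

## IV. Planning With Accumulated Records

The asynchronous rule of [1] accumulates reports from identified senders over time. We now use such records to remove the extra logarithmic factors. The clock remains synchronous.

The plan runs in *epochs*. A public lot selects a *coordinator* for each epoch, and the agents follow its orders. Orders and reports are exchanged at the base on a fixed schedule. An order names one block or a list of cells of fixed length, so a bad coordinator cannot delay the schedule. Missing or malformed messages are replaced by a default.

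With C a large constant, put

$$\varepsilon=\frac1{40\kappa},\qquad \rho_{\min}=\lceil C\kappa^3\log(2\kappa M)\rceil,\qquad w=\lceil\rho_{\min}/h\rceil .$$

Each agent acts as w *workers*, making their trips one after another. This matters only for small teams. There are n = Nw workers, of which at least g = hw are good. Use

$$a=\min\{M,\lfloor g/\rho_{\min}\rfloor\}$$

blocks, and set ρ = g/a. Thus ρ ≥ ρ_min and n = κρa.

The coordinator uses the following subroutine.

**Lemma 3.** Given a′ ≤ a target cells, a good coordinator can guess their labels so that, with probability at least 1 − 1/(20κ), at most εa′ guesses are wrong. Each worker visits O(κ³) cells, and the coordinator visits O(κ log(2κ)) more. Each visit uses O(log(2κ)) observations.

The proof is in the Appendix. The numbers of visits do not depend on a′.

**Algorithm 2 (epoch e).** Let X_0 be the set of all blocks and A_0 the set of all workers. For s = 0, …, ⌊4κ⌋−1, as long as X_s is nonempty, the coordinator does the following.

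1. Assign each worker in A_s independently to a uniformly random block of X_s. The workers assigned to block x form its *crew*. Each reports an ε-reading of every cell of x.
2. Call a label *supported* at a cell if at least ρ/2 crew members report it there. Call a cell *disputed* if it has two supported labels. Record the supported labels of every block with no disputed cell.
3. Let X_{s+1} be the set of blocks in X_s with a disputed cell. Choose one disputed cell z_x in each x ∈ X_{s+1}.
4. Guess the labels of the cells z_x by Lemma 3, using all n workers.
5. Let A_{s+1} consist, for each x ∈ X_{s+1}, of the members of crew x whose step 1 report at z_x equals the guess.

The coordinator then announces the recorded labeling. If it differs from an agent's current estimate, the agent visits one cell where they differ and takes a 2^{−e}-reading. It adopts the announced labeling if and only if the reading agrees with it. Initial estimates are arbitrary.

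The guesses are never recorded as labels. They serve only to select the workers for the next stage.

**Lemma 4.** Whatever happened before the epoch, a good coordinator announces θ\* with probability at least 1/2.

*Proof.* We show by induction that, while X_s is nonempty,

$$|A_s|\le(\kappa-s/4)\,\rho\,|X_s|, \tag{1}$$

$$\#\{\text{good workers in }A_s\}\ge(1-4s\varepsilon)\,\rho\,|X_s| . \tag{2}$$

Both hold for s = 0. Assume them for s, and condition on the history before the assignment in step 1.

By (1), each crew size is binomial with mean at most (κ−s/4)ρ. By Bernstein's inequality,

$$|\text{crew }x|\le(\kappa-s/4+1/4)\,\rho, \tag{3}$$

except with probability e^{−ρ/(48κ)}.

Fix a cell z of a block x ∈ X_s. The number of good members of crew x that report θ\*(z) at z is a sum of independent indicators. By (2), its mean is at least (1−4sε−ε)ρ. By the Chernoff bound,

$$\#\{\text{good members reporting }\theta^*(z)\text{ at }z\}\ge(1-4s\varepsilon-2\varepsilon)\,\rho, \tag{4}$$

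except with probability e^{−ε²ρ/2}.

For large C, (3) and (4) hold for all blocks and cells simultaneously with probability at least 1 − 1/(20κ). The adversary's later influence on X_{s+1} and on the cells z_x therefore does not affect them. Assume that they hold and that Lemma 3 succeeds.

Since s < 4κ, the right side of (4) exceeds ρ/2. The true label is thus supported at every cell, and every label recorded in step 2 is correct.

Let x ∈ X_{s+1}. Two labels are supported at z_x, and at least one of them differs from the guess. Step 5 therefore drops at least ρ/2 members of crew x, *whether or not the guess is right*. By (3), at most (κ−(s+1)/4)ρ remain. This proves (1) for s+1.

The guess is right for at least (1−ε)|X_{s+1}| blocks. For each of them, step 5 keeps all the good workers counted in (4). Since

$$(1-\varepsilon)(1-4s\varepsilon-2\varepsilon)\ge1-4(s+1)\varepsilon,$$

this proves (2) for s+1.

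The last scheduled stage has s > 4κ−3. By (3), its crews have fewer than ρ members, so no cell can be disputed. Every block is therefore recorded. The total failure probability is at most 4κ · 2/(20κ) < 1/2. ∎

**Theorem 2.** Suppose that Assumption 1 holds, messages are authenticated, and a public lot is available in each epoch. Under Algorithm 2, every good agent i has τ_i < ∞ almost surely, and

$$\mathbb E\,\tau_i\le \mathrm{poly}(\kappa)\left(\frac{M\log M}{N}+D\right).$$

The polynomial depends only on b and Δ.

*Proof.* The definitions and D ≤ M give

$$wD\le D+\frac{\rho_{\min}M}{h},\qquad w\lceil M/a\rceil=O\!\left(1+\frac{\rho_{\min}M}{h}\right).$$

By Lemmas 1 and 3, epoch e lasts O(T_1 + e) steps, where T_1 = poly(κ)(M log M/N + D).

The coordinator is good with probability at least 1/κ. By Lemma 4, conditionally on the past, θ\* is announced to all good agents with probability at least 1/(2κ).

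If its final reading is correct, an agent adopts θ\* when it is announced, and keeps θ\* when it already holds it. Hence agent i is correct forever after epoch 2e, provided that θ\* is announced in one of the epochs e+1, …, 2e and that all its final readings after epoch e are correct. This fails with probability at most

$$(1-1/(2\kappa))^e+2^{-e}\le2\exp(-e/(2\kappa)).$$

Epoch 2e ends by time O(eT_1 + e²). Summing the tail gives E τ_i = O(κT_1 + κ²). ∎

Neither algorithm enumerates Θ. The computation in each round or stage, including the eigendecompositions in the Appendix, is polynomial in M and N, apart from the readings.

**Remark 2.** The lot can be dropped if bad agents must send the same message to everyone at the base. The bound then gains a term poly(κ) log N.

Use Feige's lightest-bin election [13]. Initially everyone is a candidate. In each round every candidate announces a fair bit, and the smaller class survives, with ties broken in a fixed way. Run J rounds, where J is the largest integer with h/2^J ≥ h_0 for a large constant h_0, and J = 0 if h < h_0. At most 2κh_0 candidates remain.

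If a round starts with γ good candidates, Hoeffding's inequality leaves at least γ/2 − γ^{2/3} in each class, except with probability 2exp(−2γ^{1/3}). For large h_0, the relative losses and the failure probabilities each sum to less than 1/2. So a good candidate survives with probability at least 1/2. Let the survivors coordinate one epoch each, and repeat.

## V. Learning With an Arbitrary Hypothesis Set

For a structured set Θ, a fault-free team may need to visit only a few cells, chosen adaptively. Let |Θ| ≥ 2. Let T_0 be the least time in which N good agents under central control can identify every θ\* ∈ Θ with probability at least 2/3.

**Theorem 3.** Under Assumption 1, let f < N and δ ∈ (0, 1/2]. There is a plan with anonymous messages and no shared randomness under which, with probability at least 1−δ, all good agents output θ\* by time

$$O\!\left(\kappa\,T_0\,\log|\Theta|\,\log^4(2NT_0/\delta)\right).$$

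*Proof.* We adapt the halving argument of Hegedűs [14]. Let V ∋ θ\* be the set of remaining hypotheses, with |V| ≥ 2. Let φ give each cell its most common label in V.

Simulate the fault-free controller on φ. Let θ̂ be its output and W the set of visited cells, including the base. Then W is connected, has at most NT_0+1 cells, and induces a graph of diameter at most 2T_0.

Let E_θ be the event that θ agrees with φ on W. The runs on θ and φ can be coupled to coincide on E_θ. Hence P(E_θ and θ̂ ≠ θ) ≤ 1/3, and

$$\sum_{\theta\in V}\mathbb P(E_\theta)\le1+|V|/3\le5|V|/6 .$$

Some possible W therefore leaves at most 5|V|/6 hypotheses that agree with φ on it. All good agents choose the first such W in a fixed order. They learn its labels by Algorithm 1, or by a direct reading if it is a single cell, and discard the inconsistent hypotheses.

If θ\* agrees with φ on W, at most 5|V|/6 hypotheses remain. Otherwise θ\* has a label other than the most common one at some cell of W, and at most |V|/2 remain. So O(log|Θ|) phases suffice. Run each with failure probability δ divided by this number.

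The controller's output depends on θ\* only through a sequence of NT_0 labels, so |Θ| ≤ (3/2)b^{NT_0}. By Theorem 1, each phase takes O(κT_0 log⁴(2NT_0/δ)) steps. ∎

We make no claim about the computation needed to find W.

## VI. Lower Bounds

The first bound is a standard argument for noisy queries; compare [15].

**Theorem 4.** Let Θ = {0,1}^Q, and let each observation be the label flipped with probability p ∈ (0, 1/2). On every connected graph, a plan that succeeds by time T has

$$T=\Omega_p\!\left(\frac{M\log M}{N}+D\right),$$

even if f = 0 and the team is centrally controlled.

*Proof.* Some cell is at distance at least D/2 from the base, so T ≥ D/2. This settles the case M = 2.

Draw θ\* uniformly and put λ = (1−p)/p. Given all actions and observations, the labels are independent. At least M/2 cells have been observed at most 2NT/M times. At each of them, both labels have posterior probability at least λ^{−2NT/M}/2. Any estimate is thus correct with probability at most exp(−Mλ^{−2NT/M}/4). Success forces λ^{2NT/M} ≥ M/2. ∎

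For fixed κ and this sensing model, Theorems 2 and 4 match on every connected graph.

The next theorem shows which features of the plan are needed. Parts (a) and (b) adapt the deterministic and one-round download bounds of [6], [7]. A *spider* consists of a base and disjoint paths of equal length attached to it, called arms. On a spider, θ_q denotes the labeling that marks only the tip q.

**Theorem 5.** Let the sensors be noiseless, and suppose that a plan succeeds by time T.

(a) If Θ = {0,1}^Q and the plan is deterministic, then T ≥ (f+1)M/N.

(b) If Θ = {0,1}^Q, f ≥ N/2, and the possibly random paths do not depend on messages or observations, then T ≥ M/3.

(c) Suppose that messages are anonymous and f ≥ 2h. On the spider with 2^R arms of length ℓ+1, where R ≥ 4 and Θ = {θ_q}, we have T > (R−3)ℓ.

(d) Let k = ⌊(N−1)/h⌋ ≥ 2. On the spider with k arms of length ℓ, with Θ = {θ_q}, we have T ≥ (2k/3−1)ℓ.

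Parts (b)–(d) allow public lots. Parts (a), (b) and (d) allow authentication.

*Proof.* (a) Consider the fault-free run on some θ. If NT < (f+1)M, some cell is observed by at most f agents. Flip its label, make those agents bad, and let them behave as before. The other agents have the same view in both runs, so they err in one.

(b) Fix an agent i. It observes some cell z with probability at most T/M. Let θ and θ′ differ only at z. Split the other agents into two groups of size at most f. One group runs the plan on θ, and the other on θ′.

This behavior is admissible under either hypothesis, with the mismatched group bad. Agent i has the same view under both unless it observes z. Hence 4/3 ≤ 1 + T/M.

(c) Let agents 1, …, h be the good ones. We first construct an execution of virtual agents, who communicate as real agents would.

There are h *originals*, which run the plan as agents 1, …, h and see every cell unmarked. Initially all tips are *live*. When an original first reaches a live tip q, a *copy* with the same past is created. The copy sees q marked and continues the plan on θ_q. It is deleted when q ceases to be live.

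Divide time into periods of ℓ steps. At the start of a period, the *load* of a live tip is the number of originals that have visited it or are now on its arm. Only these originals can have visited it by the end of the period. Each load is at most h.

Suppose there are at most 2h copies. The total load is then at most 3h. Sort the live tips by load and deal them alternately into two equal halves. The loads of the halves differ by at most h, so each is at most 2h. Keep one half live, chosen by a fair coin. There are then at most 2h copies throughout the period. By induction, this bound always holds.

After R−3 periods, eight tips are live. Choose q uniformly among them. The same joint distribution results if q is drawn uniformly at the start and the half containing q is always kept.

The latter description is an admissible attack under θ_q. Good agent j is original j until it reaches q, and is the corresponding copy afterward. The bad agents play the other virtual agents, of which there are at most 2h ≤ f. Anonymity lets them change roles between periods.

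Let T ≤ (R−3)ℓ, and choose j uniformly from 1, …, h. Original j has visited q with probability at most 2h/(8h) = 1/4. If it has not, agent j has the estimate of original j. That estimate equals θ_q with probability at most 1/8. The average success probability is at most 3/8, a contradiction.

(d) Set aside an agent i and form k disjoint groups of h agents, one for each tip. Group q runs the plan on θ_q, and any remaining agents are silent. Under θ_q, group q and agent i are good.

Until agent i reaches the marked tip, its view does not depend on q. It can visit at most T/ℓ tips. Its success probability, averaged over q, is at most (T/ℓ+1)/k. ∎

**Remark 3.** In part (c), take ℓ+1 = 2^R and N = 3h ≥ M. Every anonymous plan then needs Ω(D log M) steps, while Theorem 2 gives O(D). Remembering who said what therefore saves an unbounded factor.

Part (d) shows that the term κD in Theorem 1 cannot be removed in general. Neither can the term M/h: the bad agents may stay silent, and Theorem 4 then applies to the h good agents.

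## VII. Case Study

We apply the bounds to an m × m gridworld with arbitrary binary labels, a constant probability of sensor error, and 90% bad agents. The comparison is analytical.

| Plan | Time |
|---|---|
| Paths fixed in advance, any N | Ω(m²) |
| Algorithm 1, constant δ | (m²/N + m) polylog(mN) |
| Algorithm 2, in expectation | O(m² log m/N + m) |
| Any fault-free plan | Ω(m² log m/N + m) |

The first row follows from Theorem 5(b), since agents with noiseless sensors can simulate noisy ones. With N ≥ m log m agents, Algorithm 2 teaches every good agent all m² labels in an expected time proportional to one crossing of the grid. Its constants are large, and we have not optimized them.

## VIII. Conclusion

We considered the path planning problem left open in [1], for hypotheses that label the environment and a bad set fixed in advance. With authenticated messages and a public lot, any constant fraction of good agents suffices to learn an arbitrary binary map within a constant factor of the optimal fault-free time, on every connected graph. Without identities or shared randomness, the loss is at most polylogarithmic.

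We do not know whether the constant factor is attainable without a lot when bad agents can send different messages to different agents. We also do not know whether the factor log|Θ| in Theorem 3 is necessary. Our model does not cover observations that the bad agents can influence through their own motion.

## References

[1] B. Wu, S. Carr, S. Bharadwaj, Z. Xu, and U. Topcu, "Byzantine-resilient distributed hypothesis testing with time-varying network topology," arXiv:2008.00164.

[2] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach for distributed hypothesis testing with extensions to Byzantine-resilience," *American Control Conference*, 2019.

[3] L. Su and N. H. Vaidya, "Defending non-Bayesian learning against adversarial attacks," *Distributed Computing*, 2019.

[4] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473.

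[5] J. Czyzowicz, K. Georgiou, E. Kranakis, D. Krizanc, L. Narayanan, J. Opatrny, and S. Shende, "Search on a line by Byzantine robots," arXiv:1611.08209.

[6] J. Augustine et al., "Byzantine resilient distributed computing on external data," *DISC*, 2024.

[7] J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg, "Distributed download from an external data source in faulty majority settings," arXiv:2412.19649, December 2024 version.

[8] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[9] M. Meister and G. Valiant, "A data prism: Semi-verified learning in the small-alpha regime," *COLT*, 2018.

[10] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian, "List-decodable mean estimation in nearly-PCA time," arXiv:2011.09973.

[11] P. Awasthi, A. Blum, N. Haghtalab, and Y. Mansour, "Efficient PAC learning from the crowd," *COLT*, 2017.

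[12] S. Zeng and J. Shen, "Semi-verified PAC learning from the crowd," arXiv:2106.07080.

[13] U. Feige, "Noncryptographic selection protocols," *FOCS*, 1999.

[14] T. Hegedűs, "Generalized teaching dimensions and the query complexity of learning," *COLT*, 1995.

[15] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing*, 1994.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012.

## Appendix

### A. A List-Decoding Lemma

The following is a weaker form of the guarantee for the filter of [10]. We include its proof for completeness.

**Lemma 5.** Let v_1, …, v_n ∈ ℝ^d. Suppose that an unknown set S of g = n/κ indices and an unknown vector μ satisfy

$$\frac1g\sum_{j\in S}(v_j-\mu)(v_j-\mu)^\top\preceq\sigma^2I .$$

Given σ and κ, one can compute a list of at most 2κ vectors, one of which is within 25κσ of μ.

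*Proof.* Maintain weights u_j ∈ [0,1], initially 1. Let U be their total and U_S their total on S. We preserve the invariant

$$U_S/g\ge\sqrt{U/n}. \tag{5}$$

Together with U_S ≤ U ≤ n, it implies U_S ≥ g/κ and U_S ≥ U/κ.

Let v̄ and Γ be the weighted mean and covariance of all points. Let v̄_S and Γ_S be those of S, and put z = v̄_S − v̄. The two inequalities just obtained give

$$\Gamma_S\preceq\kappa\sigma^2I,\qquad\|\bar v_S-\mu\|^2\le\kappa\sigma^2,\qquad zz^\top\preceq\kappa\Gamma. \tag{6}$$

Let λ_1 ≥ λ_2 ≥ … be the eigenvalues of Γ, with orthonormal eigenvectors e_i. Put k = ⌈4κ⌉, with λ_k = 0 if k > d. While λ_k > 4κσ², define the scores

$$s_j=\sum_{i\le k}\langle e_i,v_j-\bar v\rangle^2/\lambda_i .$$

Their weighted average over all points is k. Applying the last inequality of (6) to the vector Σ_{i≤k} ⟨e_i,z⟩e_i/λ_i gives Σ_{i≤k} ⟨e_i,z⟩²/λ_i ≤ κ. The weighted average of the scores over S is therefore at most k/4 + κ ≤ k/2.

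Multiply each positive weight by 1 − s_j/s_max, where s_max is the largest score among points of positive weight. With t = k/s_max, this multiplies U by 1−t. It multiplies U_S by at least 1−t/2 ≥ √(1−t). So (5) is preserved. Each iteration sets a weight to zero, so the loop ends within n iterations.

At termination, let Π project onto the first min{k−1, d} eigenvectors. By (6),

$$\|(I-\Pi)(\bar v-\mu)\|\le\sqrt{\kappa\lambda_k}+\sqrt\kappa\,\sigma\le3\kappa\sigma .$$

The average of ‖Π(v_j−μ)‖² over S is at most 4κσ², so this quantity is at most 8κσ² for at least half of S. Hence at least g/2 of the points y_j = Πv_j + (I−Π)v̄ lie within R = 5κσ of μ.

Call y_j *dense* if at least g/2 of these n points lie within 2R of it. Output a maximal set of dense points with pairwise distances greater than 4R. Their balls of radius 2R are disjoint, so there are at most 2κ of them. Every y_j within R of μ is dense, so some output is within 5R of μ. ∎

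### B. Proof of Lemma 3

Set r = ⌈10⁵κ²/ε⌉ = O(κ³). The coordinator sends each worker to r independent uniformly random targets. The worker takes a (1/r)-reading at each.

Work in dimension d = a′|Y|, with a basis vector e_{x,y} for each target x and label y. If worker j reports labels y_1, …, y_r at targets x_1, …, x_r, define

$$v_j=\frac{a'}r\sum_{t=1}^r e_{x_t,y_t}.$$

Let μ be the indicator vector of the true target–label pairs. For a good worker, Cov(v_j) ⪯ (a′/r)I and ‖E v_j − μ‖² ≤ 2a′/r². Hence Z_j = (v_j−μ)(v_j−μ)^⊤ satisfies

$$\mathbb E Z_j\preceq\frac{3a'}rI,\qquad\|Z_j\|\le2a'^2 .$$

We use the matrix Chernoff bound [16, Theorem 1.1] in the following form. If the Z_j are independent positive semidefinite d × d matrices with ‖Z_j‖ ≤ B and ‖Σ E Z_j‖ ≤ ν, then P(‖Σ Z_j‖ ≥ 6ν) ≤ d · 2^{−6ν/B}.

Apply it to a fixed set of g good workers, with ν = 3ga′/r. Since g/a′ ≥ ρ_min, the hypothesis of Lemma 5 holds with σ² = 18a′/r, except with probability

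$$bM\,2^{-9\rho_{\min}/r}\le1/(40\kappa),$$

provided C is large.

Round each of the at most 2κ output vectors by taking, for each target, the label with the largest coordinate. A wrongly rounded target contributes at least 1/2 to the squared distance from μ. So one candidate is wrong on at most

$$2(25\kappa\sigma)^2=22500\,\kappa^2a'/r\le\varepsilon a'/4$$

targets.

The coordinator now takes (ε/8)-readings at J fresh independent uniformly random targets. It selects the candidate with the fewest disagreements.

A candidate with at most εa′/4 errors disagrees with each reading with probability at most 3ε/8. A candidate with more than εa′ errors disagrees with probability at least 7ε/8. By the Chernoff bound, each such candidate falls on the wrong side of 5εJ/8 disagreements with probability e^{−Ω(εJ)}.

Taking J = O(ε^{−1} log(2κ)) makes the union bound over all candidates at most 1/(40κ). Outside these two failure events, the selected candidate has at most εa′ errors. ∎
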